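# ON THE EXACT ALMOST SURE RATE FOR NON-CONVEX OPTIMIZATION: AN ℓ⁴ LAW ATTAINED BY ADAGRAD-NORM WITH ADAPTIVE BATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On smooth non-convex losses, the known almost sure rate of AdaGrad-Norm for the averaged squared gradient is within logarithmic factors of $T^{-1/2}$. This rate is called near-optimal. However, the lower bounds used for comparison change the loss with $T$, so they do not constrain an infinite run on a fixed problem. We determine the best possible guarantee for such a run: the gradient norms, indexed by oracle calls, can be made summable to the fourth power, and no faster decay can be guaranteed.

AdaGrad-Norm attains this law when its own accumulators choose the batch size. It needs only smoothness, a lower bound on the loss and affine variance, and it requires no tuning. Its last iterate converges almost surely and in $L^4$, and its averaged squared gradient is $o(T^{-1/2})$ both almost surely and in expectation. Conversely, for every non-increasing sequence $(a_n)\in\ell^4$, we construct a random smooth loss on $\mathbb R^{34}$ with Gaussian gradient noise on which, almost surely, every algorithm has gradient norm above $a_n$ for all large $n$.

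## 1 INTRODUCTION

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) sets its learning rate from observed gradients. It can therefore run indefinitely without knowing the horizon or the problem constants. For a loss $g$, its norm version is

$$S_k=S_{k-1}+\|G_k\|^2,\qquad \theta_{k+1}=\theta_k-\frac{\alpha_0}{\sqrt{S_k}}\,G_k, \tag{1}$$

where $\alpha_0,S_0>0$ and $G_k$ averages $m_k$ fresh stochastic gradients at $\theta_k$.

Our starting point is *On the Convergence of AdaGrad-Norm for Non-Convex Optimization* (Anonymous), which studies infinite runs of (1) with $m_k=1$. Assuming that $g$ is bounded where its gradient is small, it states almost sure and mean-square convergence of the last iterate. It bounds the averaged squared gradient by $O(\ln^{3/2+\eta}T/\sqrt T)$ almost surely, for every $\eta>0$, and by $O(\ln^{2/p}T/T^{1/p})$ in expectation, for every $p>2$. It calls the first rate near-optimal.

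What is the optimal almost sure rate? Minimax theory does not say. The hard loss of Arjevani et al. (2023), and even its dimension, depend on the target accuracy. An almost sure rate concerns one loss, and its constant may depend on that loss and on the run.

We answer the question exactly. The optimum is attained by (1) with the batch sizes

$$m_k=\left\lceil \frac{\sqrt{S_{k-1}}}{v_{k-1}}\right\rceil,\qquad v_k=\frac{v_{k-1}+\|G_k\|^2}{2},\qquad v_0=S_0. \tag{2}$$

Every sample in every batch is counted in our rates.

**Technical Challenges.** There are three obstacles.

(1) With a fixed batch size, the quadratic error $\sum_k\|G_k\|^2/S_k$ generally diverges. Larger batches remove the divergence, but waste samples whenever the gradient becomes large again. The batch size must track an unobserved gradient in both directions, and the noise has only two moments.

(2) A hard loss must be hard at all accuracies at once. It must contain points of arbitrarily small gradient and hide them in a fixed dimension, from algorithms that may query anywhere.

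(3) An almost sure lower bound needs summable failure probabilities. Obtaining them at the cost of a logarithm in the query count would lose the exact answer.

**Contribution.**

(1) We prove that (1)–(2) has gradients in $\ell^4$, almost surely and in expectation. For this batch rule, all four guarantees above are strengthened, and the boundedness assumption is unnecessary.

(2) A validation step gives an output whose gradient norm after $n$ calls is $o(n^{-1/4})$ almost surely.

(3) We prove a matching almost sure lower bound for all randomized algorithms, in every dimension $d\ge34$.

### 1.1 RELATED WORKS

Ward et al. (2020), Faw et al. (2022) and Wang et al. (2023) give high-probability rates for AdaGrad-Norm, and Jin et al. (2024) give $O(\ln T/\sqrt T)$ in expectation. For the smallest squared gradient along SGD, Sebbouh et al. (2021) and Liu & Yuan (2022) obtain $o(T^{-1/2+\eta})$ almost surely. Ou et al. (2026) prove nearly tight almost sure bounds specific to the last iterate of SGD.

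Batches inversely proportional to the squared gradient appear in Byrd et al. (2012) and Levy (2017). Lau et al. (2024) combine adaptive sampling with AdaGrad. Rule (2) belongs to this family; our contribution is its sharp guarantee in oracle calls. Powers of the loss serve as Lyapunov functions in Anonymous, and our validation step follows Ghadimi & Lan (2013).

The minimax bounds of Carmon et al. (2020) and Arjevani et al. (2023) need growing dimension. Hidden descending paths go back to Aldous (1983) and Vavasis (1993); see also Bubeck & Mikulincer (2020). Closest to our construction are two recent preprints (arXiv:2612.39689; arXiv:2612.42959) on the optimality of gradient descent in fixed dimension. They concern exact oracles and use different losses for different accuracies. The distinction between minimax and fixed-instance rates is familiar in learning theory (Antos & Lugosi, 1998).

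## 2 PROBLEM SETUP AND ASSUMPTIONS

We consider $\min_{\theta\in\mathbb R^d}g(\theta)$. A *problem* is a loss and an oracle satisfying the following.

**Assumption 2.1.**

*(1) The loss $g$ is non-negative, and $\nabla g$ is $\mathcal L$-Lipschitz.*

*(2) Given the past, an oracle call at $\theta$ returns a vector with mean $\nabla g(\theta)$ and second moment at most $\sigma_0\|\nabla g(\theta)\|^2+\sigma_1$.*

These are the assumptions of Anonymous without the boundedness condition.

An *algorithm* chooses its $n$-th query $\vartheta_n$ measurably from earlier answers and an independent random seed. After $n$ calls it reports a point $\hat\theta_n$, which it need not have queried. For (1)–(2), the sequence $(\vartheta_n)$ lists each $\theta_k$ exactly $m_k$ times.

The letters $c,C$ denote positive deterministic constants that may change between lines. They never depend on an iteration, a level or a horizon.

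## 3 THEORETICAL RESULTS

We begin with the upper bound, which holds in every dimension.

**Theorem 3.1.** *Under Assumption 2.1, for all $\theta_1\in\mathbb R^d$ and $\alpha_0,S_0>0$, the method (1)–(2) satisfies*

$$\mathbb E\sum_{n=1}^\infty\|\nabla g(\vartheta_n)\|^4=\mathbb E\sum_{k=1}^\infty m_k\|\nabla g(\theta_k)\|^4<\infty .$$

*Consequently $\nabla g(\vartheta_n)\to0$ almost surely and in $L^4$, and*

$$\frac1T\sum_{n=1}^T\|\nabla g(\vartheta_n)\|^2=o(T^{-1/2})\quad\text{almost surely and in expectation.}$$

A sequence in $\ell^4$ may have occasional large terms. Validation removes them.

**Theorem 3.2.** *There is an algorithm, using no problem constants, such that on every problem*

$$\sum_{n=1}^\infty\ \sup_{i\ge n}\|\nabla g(\hat\theta_i)\|^4<\infty\quad a.s.$$

*In particular, $\|\nabla g(\hat\theta_n)\|=o(n^{-1/4})$ almost surely.*

Our main lower bound shows that these results cannot be improved.

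**Theorem 3.3.** *Let $d\ge34$ and $\mathcal L,\sigma>0$. Let $(a_n)$ be positive and non-increasing with $\sum_n a_n^4<\infty$. There is a random non-negative $g\in C^\infty(\mathbb R^d)$ with $\mathcal L$-Lipschitz gradient such that every algorithm receiving the answers $\nabla g(\vartheta_n)+\xi_n$, with independent $\xi_n\sim N(0,\sigma^2I_d)$, satisfies*

$$\lim_{n\to\infty}\frac{\|\nabla g(\hat\theta_n)\|}{a_n}=\infty\quad a.s.$$

The loss is drawn once, and the algorithm may know its law. By Fubini's theorem, one deterministic loss defeats any prescribed countable family of algorithms. We obtain two exact criteria.

**Corollary 3.1.** *Fix $d\ge34$ and a positive non-increasing sequence $(b_n)$.*

*(1) Some algorithm has $\liminf_n\|\nabla g(\hat\theta_n)\|/b_n<\infty$ almost surely on every problem if and only if $\sum_n b_n^4=\infty$.*

*(2) Some algorithm has $\|\nabla g(\hat\theta_n)\|=O(b_n)$ almost surely on every problem if and only if $\liminf_n n^{1/4}b_n>0$.*

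*Proof.* Theorems 3.2 and 3.3 give (1) and the sufficiency in (2). If $\liminf n^{1/4}b_n=0$, choose $n_i\uparrow\infty$ with $\sum_i n_ib_{n_i}^4<\infty$. Then apply Theorem 3.3 to $a_n=\sup\{b_{n_i}:n_i\ge n\}$, which is in $\ell^4$. □

For example, no algorithm can guarantee a squared gradient of order $n^{-1/2}(\ln n)^{-0.51}$ even infinitely often. The method (1)–(2) goes below $n^{-1/2}(\ln n)^{-1/2}$ infinitely often on every problem.

The loss in Theorem 3.3 approaches its infimum at infinity, as the logistic loss does on separable data. This feature is necessary.

**Theorem 3.4.** *For each $d$, some algorithm has $\|\nabla g(\hat\theta_n)\|=O(n^{-1/4-1/(8d+20)})$ almost surely on every problem whose loss has a minimizer.*

## 4 PROOF SKETCH

This section states the two main lemmas. Complete proofs are in the appendices.

### 4.1 PROOF SKETCH OF THEOREM 3.1

Write $Z_k=\|\nabla g(\theta_k)\|^2$.

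**Step 1:** The additive noise contributes at most $\sigma_1v_{k-1}/S_{k-1}^{3/2}$ to the expected quadratic error. The sum of these terms has a deterministic bound.

**Step 2:** Powers of $1+g(\theta_k)$, multiplied by bounded weights, then yield supermartingales. They give the following estimate.

**Lemma 4.1.** *Under Assumption 2.1, the method (1)–(2) satisfies $\mathbb E\sum_k(Z_k\sqrt{S_{k-1}}+Z_k^2)<\infty$.*

**Step 3:** The next batch is too large only if the noise nearly cancels the current gradient. In that case the batch at most doubles. The probability of cancellation is inversely proportional to the current batch size, so the batch size drops out of the expected cost.

### 4.2 PROOF SKETCH OF THEOREM 3.3

**Step 1:** The loss has an infinite valley parametrized by $t$. A unit of $t$ has length and slope of order $\epsilon(t)$. It therefore uses about $\epsilon(t)^2$ of the loss and should cost about $\epsilon(t)^{-2}$ samples.

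Call a smooth function $\epsilon:\mathbb R\to(0,1]$ a *profile* if it equals $1$ on $(-\infty,t_0]$ and

$$\int_0^\infty\epsilon^2<\infty,\qquad 0\le-\frac{t\epsilon'(t)}{\epsilon(t)}\le0.501,\qquad t^2|\epsilon''(t)|\le C\epsilon(t). \tag{3}$$

Here $t_0$ is an absolute constant fixed in Appendix B.2.

**Step 2:** We enclose the valley in nested tubes whose floors slope back towards the start. Periodically, a tube closes around the next smaller tube, which moves to a random location, where the larger tube reopens. Even complete knowledge of the loss up to a cut $t=s$ then says little about the loss beyond it.

**Lemma 4.2.** *Let $d\ge34$ and let $\epsilon$ be a profile. There is a random smooth $g\ge0$, determined by a family $U$ of independent variables, with $\|\nabla^2g\|\le C$. There are also a deterministic function $t=t(\theta)$, a deterministic set $\mathcal A\subset[1,\infty)$ and, for $s\in\mathcal A$:*

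- *σ-fields $\mathcal U_s$ generated by subfamilies of $U$, increasing in $s$;*
- *random sets $\mathcal H_s\subset\{t>s\}$, decreasing in $s$;*
- *$\mathcal U_s$-measurable vector fields $V_s$.*

*They have the following properties.*

*(1) Outside $\mathcal H_s$, we have $V_s=\nabla g$ and $\|\nabla g\|\ge c_1\epsilon(s)$ for a constant $c_1>0$.*

*(2) For each fixed $\theta$ and all $s<s'$ in $\mathcal A$,*

$$\mathbb P(\theta\in\mathcal H_s\mid\mathcal U_s)\le \frac{C}{(1+|t-s|)^{2.7}},\qquad \mathbb E\big(\|V_{s'}(\theta)-V_s(\theta)\|^2\mid\mathcal U_s\big)\le \frac{C\epsilon(s)^2}{(1+|t-s|)^{1.06}}.$$

*(3) For large $N$, the set $\mathcal A$ fills at least half of every subinterval of $[N,2N]$ of length at least $N/\ln^2N$.*

**Step 3:** The second bound in (2) is integrable in $s$ over $[N,2N]$, with integral $O(\epsilon(N)^2)$. Hence $cN/\epsilon(N)^2$ queries supply little information at most cuts in this interval. To get past $2N$, an algorithm must cross about $\ln N$ randomly chosen cuts in order. Its probability of success is polynomially small in $N$, and the Borel–Cantelli lemma applies.

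## 5 CONCLUSION

Under smoothness and affine variance, the optimal almost sure guarantee in dimension at least 34 is that the gradient norms belong to $\ell^4$. AdaGrad-Norm attains it with the batch rule (2). We make no claim that a fixed batch size suffices, and we have not optimized the dimension. We also leave open the exact rates in small dimensions, for losses with minimizers, and under the boundedness condition of Anonymous.

## REFERENCES

Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript under double-blind review.

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

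S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

R. Byrd, G. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai and R. Ward. The power of adaptivity in SGD. *COLT*, 2022.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

R. Jin, X. Wang and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

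T. Lau, H. Liu and M. Kolar. AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods. Preprint, 2024.

K. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*, 2017.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

O. Sebbouh, R. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

B. Wang, H. Zhang, Z. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

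R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.

*Gradient descent is optimal for nonconvex optimization when d ≥ 7.* arXiv:2612.39689.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

## A USEFUL LEMMAS

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$.

**Lemma A.1.** *If $(a_n)\in\ell^4$ is positive and non-increasing, there is a profile such that, for every $c>0$, $a_{\lceil ct/\epsilon(t)^2\rceil}=o(\epsilon(t))$ as $t\to\infty$.*

*Proof.* By condensation, the numbers $q_i=e^ia^4_{\lceil e^i\rceil}$, $i\ge0$, are summable. Choose summable $q_i'>0$ with $q_i=o(q_i')$, and put

$$\omega(z)=\sum_i q_i'\operatorname{sech}\big(10^{-4}(z-i)\big).$$

This function is smooth and integrable, with $|\omega'|,|\omega''|\le10^{-4}\omega$. Define $\bar\epsilon$ on $(0,\infty)$ parametrically by

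$$t=e^{z/2}\omega(z)^{1/2},\qquad \bar\epsilon=e^{-z/4}\omega(z)^{1/4}.$$

With $p=\omega'/\omega$, we have $d\ln t/dz=(1+p)/2$ and

$$\gamma(t):=-\frac{d\ln\bar\epsilon}{d\ln t}=\frac{1-p}{2(1+p)}\in(0,0.501].$$

Also $t\gamma'(t)$ is bounded, $\int\bar\epsilon^2dt\le\int\omega\,dz$, and $t/\bar\epsilon^2=e^z$. Taking $i=\lfloor z+\ln c\rfloor$ gives

$$a^4_{\lceil ce^z\rceil}\le e^{-i}q_i=o(e^{-z}\omega(z))=o(\bar\epsilon^4).$$

Finally, set $\epsilon(t)=\exp(-\int_{t_0}^t\chi(r-t_0)\gamma(r)\,dr/r)$ for $t\ge t_0$, and $\epsilon=1$ before $t_0$. This function is eventually a constant multiple of $\bar\epsilon$, and it has all the required properties. □

**Lemma A.2.** *Let an algorithm make $T$ queries. Its answers are $V(\vartheta_n)+\xi_n$ under $\mathbb P^0$ and $V(\vartheta_n)+\delta(\vartheta_n)+\xi_n$ under $\mathbb P^1$, for fixed fields $V,\delta$ and independent $\xi_n\sim N(0,\sigma^2I_d)$. Let $\nu$ be the first $n$ with $\sum_{i\le n}\|\delta(\vartheta_i)\|^2>\sigma^2$, or $T$ if there is none. Every event $E$ determined by $\vartheta_1,\dots,\vartheta_\nu$ satisfies $\mathbb P^1(E)\le\sqrt{e\,\mathbb P^0(E)}$.*

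*Proof.* Only the first $\nu-1$ answers matter, and $\{i<\nu\}$ is known before answer $i$. Their likelihood ratio is

$$\exp\Big(\sigma^{-2}\sum_{i<\nu}\big(\langle\delta(\vartheta_i),\xi_i\rangle-\tfrac12\|\delta(\vartheta_i)\|^2\big)\Big).$$

Its square is at most $e$ times the corresponding ratio for $2\delta$, which has mean one under $\mathbb P^0$. Apply the Cauchy–Schwarz inequality. □

## B PROOFS OF LEMMAS IN SECTION 4

### B.1 PROOF OF LEMMA 4.1

Let $\mathbb E_k$ condition on everything before batch $k$. Put

$$X_k=\|G_k\|^2,\quad f_k=1+g(\theta_k),\quad \zeta_k=\frac{Z_k}{\sqrt{S_{k-1}}},\quad e_k=\frac{v_{k-1}}{S_{k-1}^{3/2}},\quad b_k=e_k+S_{k-1}^{-1/4}-S_k^{-1/4}.$$

The errors within a batch are martingale differences, so

$$\mathbb E_k\|G_k-\nabla g(\theta_k)\|^2\le\frac{\sigma_0Z_k+\sigma_1}{m_k},\qquad \mathbb E_kX_k\le(1+\sigma_0)Z_k+\sigma_1\min\{1,S_{k-1}e_k\}. \tag{4}$$

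We have $v_k=2^{-k}S_0+\sum_{i\le k}2^{i-k-1}X_i$ and $\sum_iX_i/S_i^{3/2}\le2/\sqrt{S_0}$. Hence, on every trajectory,

$$\sum_{k=0}^nv_k\le2S_0+\sum_{k=1}^nX_k,\qquad \sum_{k\ge1}b_k\le\bar b:=4S_0^{-1/2}+S_0^{-1/4}. \tag{5}$$

**A drift inequality.** Smoothness and $g\ge0$ give $\|\nabla g\|^2\le2\mathcal Lg$, so $\sqrt{1+g}$ is Lipschitz. Steps have length at most $\alpha_0$. Thus $1+g$ stays within a constant factor of $f_k$ along step $k$. For fixed $p\ge2$, the gradient of $(1+g)^p$ is $Cf_k^{p-1}$-Lipschitz along that step, and

$$f_{k+1}^p-f_k^p\le f_k^{p-1}\Big(-p\alpha_0\frac{\langle\nabla g(\theta_k),G_k\rangle}{\sqrt{S_k}}+C\frac{X_k}{S_k}\Big). \tag{6}$$

We claim that

$$\mathbb E_kf_{k+1}^p\le f_k^p-\alpha_0f_k^{p-3/2}\zeta_k+Cf_k^{p-1/4}\,\mathbb E_kb_k. \tag{7}$$

First suppose $S_{k-1}\ge M(1+Z_k)$, for a constant $M$ to be chosen. Since $\sqrt{X_k}(S_{k-1}^{-1/2}-S_k^{-1/2})\le X_k/S_{k-1}$, the bracket in (6) has conditional mean at most

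$$-p\alpha_0\zeta_k+C\sqrt{1+Z_k}\,\frac{\mathbb E_kX_k}{S_{k-1}}\le-\big(p\alpha_0-CM^{-1/2}\big)\zeta_k+C\sqrt{f_k}\,e_k.$$

Fix $M$ so that $CM^{-1/2}\le\alpha_0$. Then (7) holds.

Otherwise $S_{k-1}\le Cf_k$ and $\mathbb E_kS_k\le Cf_k$. Let $\Gamma=\mathbb E_k(X_k/S_k)$. By Cauchy–Schwarz,

$$Z_k\le(\mathbb E_k\sqrt{X_k})^2\le\Gamma\,\mathbb E_kS_k\le Cf_k\Gamma.$$

So (6) gives

$$\mathbb E_kf_{k+1}^p-f_k^p+\alpha_0f_k^{p-3/2}\zeta_k\le Cf_k^{p-1}\big(\sqrt{Z_k\Gamma}+\Gamma\big)+Cf_k^{p-3/2}Z_k\le Cf_k^{p-1/2}\Gamma.$$

The inequality $1-r\le4(1-r^{1/4})$, with $r=S_{k-1}/S_k$, gives $\Gamma\le4S_{k-1}^{1/4}\mathbb E_kb_k\le Cf_k^{1/4}\mathbb E_kb_k$. This proves (7).

**Supermartingales.** Define

$$Y_k=\Big(1+\bar b-\sum_{i<k}b_i\Big)(f_k^p+C').$$

The first factor lies in $[1,1+\bar b]$. Choose $c$ with $f_{k+1}^p\ge2cf_k^p$. By (7), for $C'$ large enough,

$$\begin{aligned}\mathbb E_kY_{k+1}-Y_k&\le-\alpha_0f_k^{p-3/2}\zeta_k+\big(Cf_k^{p-1/4}-2cf_k^p-C'\big)\mathbb E_kb_k\\&\le-\alpha_0f_k^{p-3/2}\zeta_k-cf_k^pe_k.\end{aligned}$$

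Taking $p=6$ and $p=2$, respectively, yields

$$\mathbb E\sum_k\big(f_k^4\zeta_k+f_k^6e_k\big)<\infty,\qquad \mathbb E_{k+1}\sum_{i>k}\zeta_i\le Cf_k^2. \tag{8}$$

**Removing the learning rate.** Let

$$P_n=\mathbb E\sum_{k\le n}S_{k-1}\zeta_k,\qquad Q_n=\mathbb E\sum_{k\le n}f_k^2X_k.$$

Both are finite because the steps are bounded. Expanding $S_{k-1}=S_0+\sum_{i<k}X_i$ and using (8) gives $P_n\le C+CQ_n$. For every $\eta>0$, Young's inequality gives

$$f_k^2Z_k\le\eta S_{k-1}\zeta_k+\eta^{-1}f_k^4\zeta_k,\qquad f_k^2S_{k-1}e_k=f_k^2v_{k-1}^{2/3}e_k^{1/3}\le\eta v_{k-1}+\eta^{-2}f_k^6e_k.$$

By (4), (5) and (8), we get $Q_n\le C\eta(P_n+Q_n)+C_\eta$. Choosing $\eta$ small bounds $P_n$ uniformly in $n$. Finally, $Z_k\sqrt{S_{k-1}}=S_{k-1}\zeta_k$ and $Z_k^2\le\mathcal L(f_k^2+S_{k-1})\zeta_k$. □

### B.2 PROOF OF LEMMA 4.2

**Scales and coordinates.** For $j\ge0$, put

$$D_j=10^{100\cdot1.1^j},\qquad W_j=2^jD_{j+1},\qquad D_{-1}=D_0.$$

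Let $H_j$ be the least power of two with $H_j\ge100\cdot2^jW_j$, and set $t_0=H_2$. Then $D_{j+1}/D_j=D_j^{0.1}\ge10^{10+j}$, and $H_{j-1}\le W_j$ for $j\ge1$. Since $1.1^2<1.22$ and $1.501\cdot1.1^3<2$,

$$H_{j+1}\le CD_j^{1.22},\qquad H_{j+1}^{1.501}\le CD_{j-1}^2. \tag{9}$$

Write $\theta=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$, and define $(t,x)$ by

$$\tau=\int_0^t\epsilon,\qquad x=y/\epsilon(t).$$

We abbreviate $\epsilon=\epsilon(t)$. Primes on functions of $t$ denote $t$-derivatives, and $\nabla$ is the gradient in $\theta$. For $t\ge0$ and $\lambda\ge1$, (3) implies

$$\epsilon\ge(1+t)^{-0.501},\qquad \epsilon(\lambda t)\ge\epsilon/\lambda,\qquad t\epsilon\le\tau\le3t\epsilon. \tag{10}$$

We first construct $g$ for $t\ge0$.

**Random centers.** Let $U_{j,0}=0$. For $j\ge0$ and $n\ge1$, let the $U_{j,n}$ be independent and uniform in the centered ball of radius $D_{j+1}/100$ in $\mathbb R^{d-1}$. On $[nH_j,(n+1)H_j)$, define

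$$z_j=\frac{t-(n+\frac12)H_j}{W_j},\qquad u_j(t)=U_{j,n}+\chi\Big(\frac{z_j+1}2\Big)(U_{j,n+1}-U_{j,n}).$$

Call an interval $\{|z_j|\le1\}$ a *move* of level $j$, and an interval $\{|z_j|\le2\}$ a *transition* of level $j$. Put $\mu_j=\sum_{i\ge j}u_i$. This sum is locally finite, because $u_i=0$ on $[0,H_i/4]$. Summing geometric bounds gives

$$\|\mu_j-\mu_0\|\le\frac{D_j}{50},\quad \|\mu_0(t)\|\le\frac t{50},\quad \|\mu_j'\|\le C,\quad \|\mu_j''\|\le\frac C{D_{j+1}}. \tag{11}$$

**Tubes.** The *wall* with center $b(t)$ and radius $\rho(t)$ is

$$w[b,\rho]=\chi(\|x-b\|/\rho-1).$$

Put $R_j=w[\mu_j,D_j]$, so that $R_j\le R_{j-1}$. Set $\Psi_0=R_0$. For $j\ge1$, with $\lambda=\chi(z_j-1)$, set

$$\Psi_j=\begin{cases}R_j+\chi(z_j+2)(R_{j-1}-R_j),&z_j\le0,\\ w\big[(1-\lambda)\mu_{j-1}+\lambda\mu_j,\ (1-\lambda)D_{j-1}+\lambda D_j\big],&z_j\ge0.\end{cases} \tag{12}$$

Thus $\Psi_j$ is smooth. It equals $R_j$ outside the transitions of level $j$, and $R_{j-1}$ during the moves. By (11), every wall occurring in $\Psi_j$ satisfies

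$$D_{j-1}\le\rho\le D_j,\quad \|b-\mu_0\|\le\rho/50,\quad \|b'\|+|\rho'|\le C,\quad \|b''\|+|\rho''|\le C/\rho. \tag{13}$$

In particular, $\Psi_j$ and $R_j$ equal $0$ where $\|x-\mu_0\|<D_{j-1}/2$, and equal $1$ where $\|x-\mu_0\|>3D_j$.

**Heights and the loss.** Put $I=\int_0^\infty\epsilon^2\ge1$ and $h_0(t)=\int_t^\infty\epsilon^2$. For $j\ge1$, define

$$h_j(t)=\begin{cases}\tau+3I,&t<H_j/2,\\ h_0(t)+2\int_{(n-3/4)H_j}^t\epsilon^2,&(n-\frac12)H_j\le t<(n+\frac12)H_j,\ n\ge1.\end{cases}$$

Let $A_j=h_{j+1}-h_j$ and $\phi(z)=\int_{-\infty}^z\chi$. The loss is

$$g=h_0+\sum_{j\ge0}A_j\Psi_j+B,\qquad B=\phi\big(\sqrt{1+\|y\|^2}-2\tau\big). \tag{14}$$

Let $J=J(t)$ be the least $j\ge0$ with $t<H_{j+1}/2$. Then $A_j=0$ for $j>J$.

The jumps of the heights do not affect $g$. Indeed, a jump time of $h_j$ is the midpoint of a level-$j$ move and is a multiple of $H_{j-1}$. Near that time $\Psi_j=R_{j-1}=\Psi_{j-1}$, so the coefficient of $h_j$ in (14) vanishes. Hence $g$ is smooth. At jump times we use right derivatives of the heights.

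For $\tau<0$, set

$$g=I-\tau+\Big(2I-2\int_\tau^0\chi(1+r)\,dr\Big)\chi(\|y\|/D_0-1)+B.$$

This joins (14) smoothly, is non-negative and has bounded Hessian. It also satisfies $\partial_\tau g\le-1+2-2=-1$. From now on, let $\tau\ge0$.

**Smoothness bounds.** In the second formula for $h_j$, the lower limit of integration is at least $t/6$, and its distance from $t$ lies in $[H_j/4,5H_j/4)$. Therefore $0\le A_j\le C\epsilon^2H_{j+1}$ for $j<J$. Since $h_J\le2I$, (9) and (10) give

$$I\le A_J\le C(1+t)\epsilon\le C\epsilon^2(1+t)^{1.501}\le C\epsilon^2D_{J-1}^2.$$

In particular $\epsilon D_{J-1}\ge c$. In all cases $A_0\ge\epsilon^2$, and $g\ge0$.

The $\tau$-derivative of $h_j$ is $-\epsilon$ for $j=0$, is $\epsilon$ for $1\le j\le J$, and is $1$ for $j>J$. Consequently

$$A_j\le C(\epsilon D_{j-1})^2,\qquad|\partial_\tau A_j|\le C\epsilon D_{j-1},\qquad|\partial_\tau^2A_j|\le C, \tag{15}$$

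and both derivatives vanish unless $j\in\{0,J\}$.

For $j\le J$ we have $D_j\le C(1+t)$, so the derivatives of $\Psi_j$ are supported in $\|x\|\le C(1+t)$. There the map $\theta\mapsto(t,x)$ has first derivatives $O(1/\epsilon)$ and second derivatives $O(1/(\epsilon^2(1+t)))$. By (12), (13) and the chain rule,

$$\|\nabla^i\Psi_j\|\le C(\epsilon D_{j-1})^{-i}\qquad(i=1,2). \tag{16}$$

The same bounds hold for each wall and each coefficient in (12). At any point, at most three of the $\Psi_j$ fail to be locally constant. Since $h_0$ and $B$ have bounded Hessians, (15) and (16) give $\|\nabla^2g\|\le C$.

**Gradient lower bounds.** Let $\partial_r$ be the $y$-derivative in the unit direction of $x-\mu_0$, with $\partial_r=0$ at $x=\mu_0$. For every wall in $\Psi_j$ with $j\le J$, (13) and the chain rule give

$$\partial_rw\ge\tfrac12\|\nabla_yw\|,\qquad|\partial_\tau w|\le C\|\nabla_yw\|.$$

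Put $\partial_\pm=\partial_\tau\pm M\partial_r$, with a constant $M\ge4$ so large that $\partial_+w\ge0\ge\partial_-w$. The coefficient $\chi(z_j+2)$ in (12) is non-decreasing, and $R_{j-1}\ge R_j$. Hence $\partial_+\Psi_j\ge0$ and $\partial_r\Psi_j\ge0$.

We also have $\partial_rB\ge0\ge\partial_-B$ everywhere, and $\partial_+B\ge0$ where $\Psi_0>0$. To check this, consider a point where $\nabla B\ne0$.

- If $t\le1$, then $\mu_0=0$ and $x=y$. So $\partial_r\sqrt{1+\|y\|^2}$ is non-negative, and it is at least $1/2$ where $\Psi_0>0$.
- If $t>1$, then $\|y\|>\tau>1$ and $\|\epsilon\mu_0\|\le\|y\|/50$. So the same derivative is again at least $1/2$.

Differentiating (14) gives

$$\partial_\pm g=-\epsilon+2\epsilon\Psi_0+(1-\epsilon)\Psi_J+\sum_jA_j\partial_\pm\Psi_j+\partial_\pm B.$$

If $\Psi_0\ge3/4$, then $\partial_+g\ge\epsilon/2$. If $\Psi_0=\Psi_J=1$, then $\partial_+g\ge1$.

Now suppose $\Psi_0<3/4$. All $\Psi_j$ with $j\ge2$ vanish nearby. Also $(1-\epsilon)\Psi_J=0$, because $\epsilon=1$ when $J\le1$. By (12) and (15), $A_1\partial_-\Psi_1\le C\epsilon\Psi_0$. Thus, for a constant $C_0\ge2$,

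$$\partial_-g\le-\epsilon+C_0\epsilon\Psi_0.$$

This is at most $-\epsilon/2$ when $\Psi_0\le1/(2C_0)$. In the remaining range, $\chi'$ is bounded below, so $\partial_rg\ge A_0\partial_r\Psi_0\ge c\epsilon$. We have proved

$$\|\nabla g\|\ge c\,\epsilon(t)\ \text{ everywhere},\qquad\|\nabla g\|\ge c\ \text{ where }\Psi_0=\Psi_J=1. \tag{17}$$

**Cuts.** Let $\mathcal A$ consist of the $s\ge1$ such that, for every $j\ge1$, the interval $[s,s+2H_{j-1}]$ meets no transition of level $j$. Let $\mathcal U_s$ be generated by the $U_{j,n}$ whose incoming move starts strictly before $s$.

For $t>s$, let $l=l(s,t)$ be the largest $j\ge1$ such that $[s,t]$ contains a whole move of level $j$. Put $l=0$ if there is none. Then

$$t-s<2H_{l+1}. \tag{18}$$

Define

$$\mathcal H_s=\{\theta:\ t>s,\ \|x-\mu_0(t)\|\le3D_{l(s,t)}\}.$$

Both $l(s,t)$ and $\mathcal H_s$ are non-increasing in $s$.

For $t\le s$, put $V_s=\nabla g$, which is $\mathcal U_s$-measurable there. For $t>s$, we examine the levels above $l$.

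- Let $j\ge l+2$. By (18) and $s\in\mathcal A$, no level-$j$ transition meets $[s,t]$. Thus $u_j$ is constant on $[s,t]$ and $\Psi_j=R_j$.
- At level $l+1$, the cut $s$ lies outside all transitions, and no move is completed in $[s,t]$. Hence $\Psi_{l+1}=(1-\beta)R_{l+1}+\beta R_l$ at time $t$, together with its derivatives. Here $\beta$ is the deterministic coefficient from the first line of (12), taken to be $0$ outside transitions. Either $u_{l+1}$ is constant on $[s,t]$, or $t$ lies in a move, in which case $\beta=1$ and $\beta'=0$.

Obtain $V_s$ from the expression for $\nabla g$ by replacing $\Psi_0,\dots,\Psi_l$ and $R_l$ by $1$, and their derivatives by $0$. By the two cases above, the result is $\mathcal U_s$-measurable. It equals $\nabla g$ outside $\mathcal H_s$. Only terms with $j\le l+1$ change, so (15) and (16) give

$$\|\nabla g-V_s\|\le C\epsilon(s)D_l\,\mathbf 1_{\mathcal H_s}. \tag{19}$$

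**Property (1).** It remains to bound the gradient at $\theta\notin\mathcal H_s$. For $t\le10s$, use (10) and (17). For $t>10s$, we have $\Psi_0=\dots=\Psi_l=R_l=1$, and by (17) it suffices to show $\Psi_J=1$.

This is clear if $J\le l$. Otherwise (18) gives $9s<2H_J$, so $s<H_J/4$. The first level-$J$ move therefore starts after $s$. It is unfinished at time $t\ge H_J/2$, so $\Psi_J=R_{J-1}$. Moreover $t-s\ge H_J/4\ge2H_{J-1}$, so (18) forces $l=J-1$. Hence $\Psi_J=1$.

**Property (2).** Both quantities vanish for $t\le s$, so let $t>s$. If $l\ge1$, then $u_l(t)$ is a convex combination of at most two variables independent of $\mathcal U_s$. One of them has weight at least $1/2$. Given all other variables, $\mu_0(t)$ is therefore uniform in a ball of radius at least $D_{l+1}/200$. Since $d-1\ge33$,

$$\mathbb P(\theta\in\mathcal H_s\mid\mathcal U_s)\le(600D_l/D_{l+1})^{33}\le CD_l^{-3.3}.$$

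The final bound also holds for $l=0$, after enlarging $C$. Applying (19) at $s$ and at $s'$ bounds the second quantity in (2) by $C\epsilon(s)^2D_l^{-1.3}$. By (9) and (18), $1+t-s\le CD_l^{1.22}$. The claims follow because $3.3/1.22>2.7$ and $1.3/1.22>1.06$.

**Property (3).** Level $j\ge1$ excludes intervals of length at most $6W_j$, with period $H_j$, all lying beyond $H_j/4$. Let $j_*$ be the largest $j$ with $H_j\le8N$. In a subinterval of $[N,2N]$ of length $\Delta$, the excluded measure is at most

$$\sum_{j=1}^{j_*}6W_j(\Delta/H_j+2)\le0.06\,\Delta+2N2^{-j_*}.$$

By (9), $1.1^{j_*}\ge c\ln N$, and hence $2^{j_*}\ge c\ln^7N$. The displayed bound is thus at most $\Delta/2$ when $\Delta\ge N/\ln^2N$ and $N$ is large. □

## C PROOF OF THEOREM 3.1

We use the notation of Appendix B.1. Smoothness gives $Z_{k+1}^2\le8Z_k^2+CX_k^2/S_k^2$. Since $v_k\ge X_k/2$,

$$m_{k+1}Z_{k+1}^2\le Z_{k+1}^2+8Z_k^2\frac{\sqrt{S_k}}{v_k}+C\frac{X_k}{S_k^{3/2}}. \tag{20}$$

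The last term has a deterministically bounded sum. The first has a sum of finite expectation by Lemma 4.1.

For the middle term, assume $Z_k>0$ and write

$$\frac{\sqrt{S_k}}{v_k}=\varphi(X_k),\qquad\varphi(x)=\frac{2\sqrt{S_{k-1}+x}}{v_{k-1}+x}.$$

By induction $v_{k-1}\le S_{k-1}$, so $\varphi$ is decreasing. If $X_k\ge Z_k/4$, then $\varphi(X_k)\le8\sqrt{S_{k-1}+Z_k}/Z_k$.

Otherwise $\|G_k-\nabla g(\theta_k)\|>\sqrt{Z_k}/2$. By (4), this event has conditional probability at most $4(\sigma_0Z_k+\sigma_1)/(m_kZ_k)$. On it we use $\varphi(X_k)\le\varphi(0)\le2m_k$. Therefore

$$Z_k^2\,\mathbb E_k\varphi(X_k)\le8Z_k\sqrt{S_{k-1}+Z_k}+8Z_k(\sigma_0Z_k+\sigma_1)\le C\big(Z_k\sqrt{S_{k-1}}+Z_k^2\big).$$

Summing (20) and applying Lemma 4.1 proves $\mathbb E\sum_km_kZ_k^2<\infty$. Convergence almost surely and in $L^4$ follows at once.

For each fixed $n_0$, Cauchy–Schwarz gives

$$\frac1{\sqrt T}\sum_{n\le T}\|\nabla g(\vartheta_n)\|^2\le\frac1{\sqrt T}\sum_{n\le n_0}\|\nabla g(\vartheta_n)\|^2+\Big(\sum_{n>n_0}\|\nabla g(\vartheta_n)\|^4\Big)^{1/2}.$$

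Let $T\to\infty$ and then $n_0\to\infty$, either pathwise or after taking expectations. □

### C.1 PROOF OF THEOREM 3.2

Run (1)–(2), and let $(\vartheta_n)$ denote the queries of this main run. For $j\ge1$, pause after its $2^{j+1}$-th call. Draw $j$ independent uniform indices from $(2^j,2^{j+1}]$, and average $\lceil2^j/j\rceil$ fresh gradients at each corresponding point. Report the candidate $p_j$ whose average has the smallest norm, and keep it until the next report. Before the first report, output $\theta_1$.

Put $B_j=\sum_{2^j<n\le2^{j+1}}\|\nabla g(\vartheta_n)\|^4$. With probability at least $1-2^{-j}$, some candidate has $\|\nabla g\|^4\le2^{1-j}B_j$.

Theorem 3.1 gives $\mathbb E\sup_n\|\nabla g(\vartheta_n)\|^2<\infty$. By Chebyshev's inequality, all $j$ averages have error at most $2^{-j/3}$, except with probability $Cj^22^{-j/3}$. By Borel–Cantelli, almost surely for all large $j$,

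$$\|\nabla g(p_j)\|\le(2^{1-j}B_j)^{1/4}+2^{1-j/3}.$$

Thus $\sum_j2^j\|\nabla g(p_j)\|^4<\infty$. The report $p_j$ is replaced within $C2^j$ total calls. Hence, for large $n$,

$$\sup_{i\ge n}\|\nabla g(\hat\theta_i)\|^4\le\sum_{j:\,C2^j\ge n}\|\nabla g(p_j)\|^4.$$

Summing over $n$ proves the first claim. The second follows because a summable non-increasing sequence is $o(1/n)$. □

## D PROOF OF THEOREM 3.3

It suffices to prove the statement for queries. Indeed, an algorithm can also query each of its reports, which makes $\hat\theta_n$ its $2n$-th query, and we can replace $a_n$ by $a_{\lceil n/2\rceil}$.

Take the profile from Lemma A.1 and the loss from Lemma 4.2. The argument below works for every $\sigma$, so multiplying $g$ by a constant gives the prescribed $\mathcal L$.

For large $N$, put $T=T(N)=\lfloor c_*N/\epsilon(N)^2\rfloor$, where $c_*\in(0,1]$ is chosen below. By (10), $T\le CN^{2.002}$. We shall prove

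$$\mathbb P\Big(\min_{n\le T}\|\nabla g(\vartheta_n)\|<c_1\epsilon(2N)\Big)\le CN^{-1/8}. \tag{21}$$

**Step 1: Most cuts receive little information.** Put $K=\lceil\ln N\rceil$ and $\Delta=N/(2K+2)$. For $1\le r\le K+1$, choose $s_r$ uniformly from

$$\mathcal A\cap[N+(2r-2)\Delta,\ N+(2r-1)\Delta].$$

The cuts are independent of each other, of $U$, of the seed and of the noise. Each of these sets has measure at least $\Delta/2$, and $s_{r+1}-s_r\ge\Delta$.

Write $\delta_r=V_{s_{r+1}}-V_{s_r}$. By Lemma 4.2(2), for fixed cuts,

$$\mathbb E\big(\|\delta_r(\theta)\|^2\mid\mathcal U_{s_r}\big)\le\sigma^2\kappa(t(\theta)-s_r),\qquad\kappa(h):=C\epsilon(N)^2(1+|h|)^{-1.06}. \tag{22}$$

For the actual run, put $\Lambda(s)=\sum_{n\le T}\kappa(t(\vartheta_n)-s)$. On every trajectory, $\int\Lambda(s)\,ds\le Cc_*N$. Call $r\le K$ *expensive* if $\Lambda(s_r)>10^{-3}$.

Given the run, these events are independent, and their probabilities sum to at most $Cc_*N/\Delta$. Choose $c_*$ so that this is at most $K/4$. By Hoeffding's inequality, more than $K/2$ indices are expensive with probability at most $e^{-K/8}$.

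**Step 2: A staged run.** Fix the cuts. Run a second copy of the algorithm, with the same $U$, seed and noise, in stages $r=1,\dots,K$. In stage $r$, answer a query $\vartheta_n$ with $V_{s_{r+1}}(\vartheta_n)+\xi_n$.

Stage $r$ is *completed* by the first query at which the sum of $\|\delta_r(\vartheta_n)\|^2$ over the stage exceeds $\sigma^2$. The next stage starts with the following query. The staged run stops after $T$ queries or upon completing stage $K$. Define two events.

- $E_r$: some query of stage $r$ lies in $\mathcal H_{s_{r+1}}$.
- $F_r$: stage $r$ is completed, and the sum of $\kappa(t(\vartheta_n)-s_r)$ over the stage is at most $10^{-3}$.

Neither event occurs if stage $r$ is not reached.

Let $\mathcal G_r$ be generated by $\mathcal U_{s_r}$, the seed and the history before stage $r$. That history uses only $V_{s_1},\dots,V_{s_r}$. Thus the remaining variables of $U$ are independent of $\mathcal G_r$, and the subsequent noise is fresh. Also $F_r\in\mathcal G_{r+1}$.

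**Step 3: One stage.** Condition on $\mathcal G_r$. Consider a reference continuation, with law $\mathbb P^0$, in which all remaining queries are answered by $V_{s_r}(\vartheta_n)+\xi_n$. Its queries are independent of the remaining variables of $U$. We define the end of the stage, $E_r$ and $F_r$ for it by the same rules.

A point of $\mathcal H_{s_{r+1}}$ lies in $\mathcal H_{s_r}$ and has $t-s_r\ge\Delta$. Lemma 4.2(2) and a union bound give

$$\mathbb P^0(E_r)\le CT\Delta^{-2.7}.$$

Next, keep the reference queries for as long as the running sum of $\kappa(t(\vartheta_n)-s_r)$ is at most $10^{-3}$. By (22), the expected sum of $\|\delta_r\|^2$ over these queries is at most $10^{-3}\sigma^2$. Markov's inequality gives $\mathbb P^0(F_r)\le10^{-3}$.

Apply Lemma A.2 for each value of $U$, and average using Jensen's inequality. We obtain

$$\mathbb P(E_r\mid\mathcal G_r)\le C(T\Delta^{-2.7})^{1/2},\qquad\mathbb P(F_r\mid\mathcal G_r)\le\sqrt{e/1000}<\frac1{16}.$$

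Hence some $E_r$ occurs with probability at most $CN^{-0.3}$. At least $K/2$ of the events $F_r$ occur with probability at most $2^K16^{-K/2}=2^{-K}$. Both bounds are uniform in the cuts.

**Step 4: Comparing the runs.** Suppose that no $E_r$ occurs, that at most $K/2$ indices are expensive, and that fewer than $K/2$ of the $F_r$ occur. By Lemma 4.2(1), the two runs agree throughout the staged run, and each of its queries has gradient norm at least $c_1\epsilon(2N)$.

Every completed stage then either has an expensive index or satisfies $F_r$. So fewer than $K$ stages are completed, and the staged run contains all $T$ queries. The exceptional events have total probability at most

$$CN^{-0.3}+e^{-K/8}+2^{-K}.$$

This proves (21).

By Borel–Cantelli, almost surely the event in (21) occurs for only finitely many powers of two $N$. For large $n$, take the least power of two $N$ with $n\le T(N)$. Then

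$$\|\nabla g(\vartheta_n)\|\ge c_1\epsilon(2N)\ge \tfrac14c_1\epsilon(N/2).$$

Since $n>T(N/2)$, Lemma A.1 and monotonicity give $a_n=o(\epsilon(N/2))$. Therefore $\|\nabla g(\vartheta_n)\|/a_n\to\infty$ almost surely. □

### D.1 PROOF OF THEOREM 3.4

In round $j$, put $T=2^j$ and $h=T^{-1/(2d+5)}$. Consider the $P\le C(j/h)^d$ points of $h\mathbb Z^d$ with norm at most $j$.

For each such point $x$, estimate $g(x)-g(0)$ as follows. Query at $ux$, with $u$ uniform on $[0,1]$, take the inner product of the answer with $x$, and average $\lceil T/P\rceil$ repetitions. Each repetition is unbiased and has second moment at most $Cj^4$. So all estimates have error at most $h^2$, except with probability

$$Cj^4P^2/(Th^4)\le Cj^{2d+4}h.$$

For large $j$, some grid point is within $h\sqrt d$ of a minimizer. When all estimates are accurate, the point with the smallest estimate therefore has $g-\min g\le Ch^2$.

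From that point, run $T$ steps of SGD with step size $\gamma=h/\sqrt T$, and report a uniformly chosen query of this SGD run. For large $j$ we have $\gamma\mathcal L\sigma_0\le1$. Given accurate estimates, the descent lemma bounds the expected squared gradient of the report by

$$\frac{Ch^2}{\gamma T}+\mathcal L\sigma_1\gamma\le\frac{Ch}{\sqrt T}.$$

It exceeds $\sqrt{h/T}$ with probability at most $C\sqrt h$. All failure probabilities are summable in $j$, and round $j$ uses $O(2^j)$ calls. By Borel–Cantelli, the reports eventually satisfy

$$\|\nabla g\|\le(h/T)^{1/4}=T^{-1/4-1/(8d+20)},$$

which proves the theorem. □
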